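# Optimal Multi-Robot Path Planning on Graphs: Almost-Polynomial Hardness of Approximation for Time and Total Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and LaValle proved that optimal multi-robot path planning on graphs (MPP) is NP-hard under four objectives. We show that three of these objectives are very hard to approximate, even on graphs of treewidth two. For every fixed $\varepsilon>0$, it is NP-hard to approximate the minimum total arrival time or the minimum makespan within a factor of $2^{(\log N)^{1-\varepsilon}}$ on $N$-vertex outerplanar graphs. The same holds for the minimum total distance on grid graphs of maximum degree three and treewidth two. The instances are solvable and have at most one empty vertex. The bounds hold for labeled robots and for two groups of interchangeable robots, and the distance bound also holds for the 15-puzzle generalized to graphs. Under the sliding scale conjecture, the factor becomes $N^c$ for some $c>0$. The fourth objective, the maximum distance, is not covered.

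## I. Introduction

This paper asks how closely an optimal solution to *multi-robot path planning on graphs* (MPP) can be approximated in polynomial time. In MPP, labeled robots move in synchronous steps on an undirected graph and must reach their goals without colliding. Yu and LaValle [1] showed that it is NP-hard to minimize the total arrival time, the makespan, the total distance, or the maximum distance, and they recommended looking for approximations. For the first three objectives, we rule out all constant and polylogarithmic approximation factors, and much larger ones, unless P = NP.

**Related work.** Feasibility is well understood. Wilson [2] and Kornhauser, Miller, and Spirakis [3] treated the model in which one robot moves at a time. Yu and Rus [4] treated the model of [1], which also lets a fully occupied cycle rotate. A solvable instance has a plan of polynomial length that can be found in polynomial time, so a polynomial approximation factor is attainable.

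The hardness of exact optimization goes back to Goldreich [5], Ratner and Warmuth [6], and Surynek [7]. After [1], it was extended to planar graphs [8], grid graphs [9], [10], and trees [11], [12]. In particular, Geft [12] proves that our three objectives are NP-hard on subdivided stars, for labeled robots and for two groups.

Less is known about approximation. Ma et al. [13] proved that the makespan is NP-hard to approximate within any factor below $4/3$, and Tan and Grastien [14] give further inapproximability results. On the positive side, the makespan has a constant-factor approximation on rectangular grids without obstacles [15]. We know of no published superconstant lower bound for our three objectives on undirected graphs.

Our basic gadget builds on an observation of Foerster et al. [16], extended by McManamon and Yu [17]: reordering the robots on a cycle with one short chord takes quadratic time. Our source of hardness is the low-error PCP theorem of Dinur et al. [18].

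**Contributions.** For every fixed $\varepsilon>0$, we prove NP-hardness of approximation within $2^{(\log N)^{1-\varepsilon}}$ for

- the total arrival time and the makespan, on 2-connected outerplanar graphs in which all vertices but one have degree at most three (Theorem 8);
- the total distance, on grid graphs of maximum degree three and treewidth two (Theorem 9).

Both theorems hold with no empty vertex and with exactly one. In the latter case they also hold when rotations are forbidden. A polynomial factor is obtained only under the sliding scale conjecture (Theorem 10).

The reductions of [1] force each robot onto a shortest path, and so they say nothing about plans that may waste a large factor. Our reduction places many small reordering tasks along one long path. A task advances only while its robots are moved back and forth near one of its chords. A single motion of the whole path serves every task that is correctly aligned, whereas aligning the tasks individually is too expensive. A cheap plan must therefore share its alignments among many tasks, and we decode these shared alignments into a good assignment for a constraint system.

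Section II gives the definitions. Section III proves the hardness of an arithmetic problem, and Section IV encodes that problem with robots. Sections V and VI treat the time and distance objectives, and Section VII concludes.

## II. Preliminaries

### A. Multi-Robot Path Planning on Graphs

Let $G$ be a connected, simple, undirected graph with $N$ vertices. Each robot has a start vertex and a goal vertex. The starts are distinct, and so are the goals. In one *step*, each robot waits or crosses an edge. Two robots may not end a step on the same vertex or cross an edge in opposite directions. A step thus consists of vertex-disjoint *rotations* of fully occupied cycles and shifts along paths that end at empty vertices.

A *plan* is a finite sequence of steps after which every robot is at its goal. As usual [4], [12], a robot may leave its goal and return later. In the *two-group* variant, the robots are red or blue, and a robot may finish at the goal of any robot of its color. Every plan for the labeled problem is also a two-group plan.

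### B. Optimal Formulations

The *arrival time* of a robot is the step in which it moves for the last time, or $0$ if it never moves. Its *distance* is the number of edge crossings it makes. We minimize one of the following quantities.

**Objective 1 (Total Arrival Time).** The sum of the arrival times.

**Objective 2 (Makespan).** The largest arrival time.

**Objective 3 (Total Distance).** The sum of the distances.

An objective is *NP-hard to approximate* within a given factor if a polynomial-time algorithm achieving that factor on all solvable instances would imply P = NP. Logarithms are to base two. A *grid graph* is a finite induced subgraph of the square lattice.

### C. Constraint Systems and Games

A constraint system has *size* $n$ if it has at most $n$ variables and $n$ constraints, its alphabet has at most $n$ symbols, and each constraint is given as a list of at most $n$ satisfying assignments. Its *value* is the largest fraction of constraints that one assignment satisfies.

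**Theorem 1 (Dinur, Fischer, Kindler, Raz, and Safra [18]).** *For every $\beta\in(0,1)$ there is a constant $k_0$ for which the following problem is NP-hard. Given a constraint system of size $n$ with $k_0$ variables per constraint, distinguish value $1$ from value at most $2^{-(\log n)^\beta}$.*

The *sliding scale conjecture* [19] implies the same statement with $n^{-\alpha}$ in place of $2^{-(\log n)^\beta}$, for some constants $k_0$ and $\alpha>0$. A constraint with an empty list shows at once that the value is not $1$, so we assume that all lists are nonempty.

A *$k$-player game* $\Gamma$ of size $n$ has between $1$ and $n$ distinct *tests* $(q_1,\dots,q_k)\in\{1,\dots,n\}^k$. Each test has a nonempty set of accepted answer tuples in $\{1,\dots,n\}^k$. A test is drawn uniformly, and player $l$ answers after seeing only the question $q_l$. The best winning probability is $\operatorname{val}(\Gamma)$, and it is at least $1/n$. We call $\Gamma$ *determined* if, in each test, any $k-1$ answers have at most one accepted completion.

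**Lemma 2.** *Let $k=k_0+1$. A constraint system of size $n$ and value $\delta$, with $k_0$ variables per constraint, can be converted in polynomial time into a determined $k$-player game $\Gamma$ of size $n$ with $\delta\le\operatorname{val}(\Gamma)\le k^k\delta$.*

*Proof.* We use the standard constraint-versus-variable game. A constraint is drawn at random. The first $k_0$ players each receive one of its variables and answer with a value. The last player receives the constraint and answers with an entry of its list. They win if the answers agree. This game is determined, and its value is at least $\delta$.

Conversely, given a strategy, assign to each variable the answer of a random one of the first $k_0$ players. A constraint on which the players win is then satisfied with probability at least $k^{-k}$. $\square$

## III. Hardness of Staircase Sum Systems

From here on, $k\ge2$ is fixed, and hidden constants may depend on $k$. We write $[Q]=\{0,\dots,Q-1\}$.

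For $s,t\in[Q]^k$, the *$l$-th view* of $(s,t)$ is
$$(s_1,\dots,s_l;\ t_l,\dots,t_k).$$
A *staircase sum* is a function $z=z_1+\dots+z_k$ of $(s,t)$ in which each $z_l$ is real-valued and depends only on the $l$-th view. In Section IV, $s$ will describe a place in the graph and $t$ a stage of the plan.

A *sum system* consists of positive integers $Q$ and $B$, a nonempty set $\mathcal P\subseteq[Q]^k\times[Q]^k$, and a nonempty set $S_{s,t}\subseteq\{0,\dots,B\}$ for each $(s,t)\in\mathcal P$. We require it to be *balanced*: each $t$ occurs in at most $2|\mathcal P|/Q^k$ pairs of $\mathcal P$.

The system is *satisfiable* if some staircase sum, with every $z_l$ taking values in $\{0,\dots,B\}$, has $z(s,t)\in S_{s,t}$ for all $(s,t)\in\mathcal P$. Its *value* is the maximum, over all real staircase sums, of the fraction of $\mathcal P$ on which $z(s,t)$ is within $1/10$ of an element of $S_{s,t}$.

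The views overlap, so a player in the middle has no private coordinate that could hold a question. We therefore split each question into two shares. Let $\Gamma$ be a determined game of size $n$. Choose a prime $p$ with $n<p\le2n$, regard the questions as nonzero elements of $\mathbb F_p$, and put $d=4k+6$.

For $0\le r\le k$, the game $\Gamma_r$ is $\Gamma$ with the following extra information. For each $l>r$, independently, a pair $(u_l,v_l)\in\mathbb F_p^d\times\mathbb F_p^d$ is drawn uniformly subject to $\langle u_l,v_l\rangle=q_l$. Players $l,\dots,k$ see $u_l$, and players $1,\dots,l$ see $v_l$. Thus $\Gamma_k=\Gamma$, and in $\Gamma_0$ player $l$ knows exactly the $l$-th view of $(u,v)$.

The next proof combines two known tools: the inner product as a two-source extractor [20], and the comparison of a winning probability with a collision probability (see, e.g., [21]).

**Lemma 3.** $\operatorname{val}(\Gamma)\ge(\operatorname{val}(\Gamma_0)/2)^{2^k}$.

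*Proof.* Let $X,Y\subseteq\mathbb F_p^d$ and $q\ne0$. For a nontrivial additive character $\chi$, the matrix $(\chi(\langle u,v\rangle))_{u,v}$ has orthogonal rows of norm $p^{d/2}$. The sum of its entries over $X\times Y$ therefore has absolute value at most $p^{3d/2}$. Expand the condition $\langle u,v\rangle=q$ in characters. Since this equation has $(p^d-1)p^{d-1}$ solutions, we obtain
$$\left|\Pr\big[(u,v)\in X\times Y\mid\langle u,v\rangle=q\big]-\frac{|X||Y|}{p^{2d}}\right|\le2p^{1-d/2}.\tag{1}$$

Fix $r\ge1$ and an optimal strategy for $\Gamma_{r-1}$, with answers chosen arbitrarily on views that never occur. Let $\xi$ denote all the random data except $(u_r,v_r)$, and let $y$ be the part of $\xi$ seen by player $r$. Since $y$ includes $q_r$, the pair $(u_r,v_r)$ is independent of $\xi$ given $y$.

For arbitrary $u,v$, let $\pi_a(y,u,v)$ be the probability, over $\xi$ given $y$, that answer $a$ of player $r$ wins when the others play with $(u_r,v_r)=(u,v)$. The game is determined, so $\sum_a\pi_a\le1$. By Cauchy–Schwarz,
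$$\operatorname{val}(\Gamma_{r-1})^2\le\big(\mathbb E\max_a\pi_a\big)^2\le\mathbb E\sum_a\pi_a^2 .$$

The sum $\sum_a\pi_a^2$ is the probability that one answer wins for two independent samples $\xi,\xi'$ given $y$. Fix $y,\xi,\xi'$. The answers of players before $r$ now depend only on $v$, and those of players after $r$ depend only on $u$. The event in question is therefore a disjoint union of at most $n^{2k}$ rectangles $X\times Y$. By (1), making $(u,v)$ uniform and independent of $y$ changes the expectation by at most $2n^{2k}p^{1-d/2}\le1/n$.

For fixed $(u,v)$, letting player $r$ choose the best $a$ gives a strategy for $\Gamma_r$. Hence, for uniform $(u,v)$,
$$\mathbb E\sum_a\pi_a^2\le\mathbb E\max_a\pi_a\le\operatorname{val}(\Gamma_r).$$
As $\operatorname{val}(\Gamma_r)\ge1/n$, we get $(\operatorname{val}(\Gamma_{r-1})/2)^2\le\operatorname{val}(\Gamma_r)/2$. Iterating over $r$ proves the lemma. $\square$

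We next encode the answers as numbers, so that each can be recovered even though only their sum is tested.

**Lemma 4.** *Let $\kappa=(4k+4)(2k+2)2^k$. Given a determined game $\Gamma$ of size $n$ and an integer $\gamma\ge4k$, one can construct in time $(n\gamma)^{O(1)}$ a sum system with $Q,B\le(n\gamma)^{O(1)}$ such that:*

1. *if $\operatorname{val}(\Gamma)=1$, the system is satisfiable;*
2. *if $\operatorname{val}(\Gamma)<\gamma^{-\kappa}$, the system has value less than $\gamma^{-2k-1}$.*

*Proof.* **Instance construction.** Put $K=\gamma^{4k+4}$ and identify $[Q]$ with $\mathbb F_p^d\times[K]$. Write $s_l=(u_l,i_l)$, $t_l=(v_l,j_l)$, and $\lambda_l=Ki_l+j_l$. Let $\mathcal P$ consist of the pairs for which $(\langle u_l,v_l\rangle)_{l=1}^k$ is a test of $\Gamma$.

A uniform element of $\mathcal P$ is a draw of $\Gamma_0$ together with independent uniform $i_l,j_l$. All $t$ in which every $v_l$ is nonzero occur equally often, and no other $t$ occurs. These $t$ make up at least half of $[Q]^k$, so the system is balanced.

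Let $b=10nK^6$ and $B=b^{4k}$. With the convention $0^0=1$, define
$$E_l(a,\lambda)=\sum_{r=0}^{3}a\lambda^r\,b^{4(l-1)+r},\qquad
S_{s,t}=\Big\{\sum_{l=1}^kE_l(a_l,\lambda_l):(a_1,\dots,a_k)\text{ is accepted}\Big\}.$$

**Completeness.** Given a perfect strategy, put $z_l=E_l(a_l,\lambda_l)$, where $a_l$ is the answer of player $l$ to $\langle u_l,v_l\rangle$. If this inner product is not a question, put $z_l=0$. This satisfies the system.

**Soundness.** Fix a real staircase sum $z$. Call a pair in $\mathcal P$ *good* if $z(s,t)$ is within $1/10$ of $S_{s,t}$, and choose a witnessing answer tuple for each good pair. Suppose that the good pairs have density at least $\gamma^{-2k-1}\ge4k/\sqrt K$.

An *$l$-square* consists of four pairs obtained by taking two values of $i_l$ and two values of $j_l$, with all other coordinates fixed. A subset of $[K]^2$ containing no such square has at most $2K^{3/2}$ elements [22]. So the good pairs that lie in no entirely good $l$-square have density at most $2/\sqrt K$. It follows that at least a $2k/\sqrt K\ge1/K$ fraction of $\mathcal P$ lies in a good $l$-square for every $l$.

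Consider the alternating sum of $z$ over a good $l$-square. For $l'<l$, the term $z_{l'}$ does not depend on $i_l$. For $l'>l$, it does not depend on $j_l$. All these terms cancel, so the alternating sum can be computed from $z_l$ alone. It is within $4/10$ of the alternating sum of the four witnessing integers, which rounding therefore recovers.

That integer has a base-$b$ expansion with digits of absolute value at most $2nK^6<b/2$, and such an expansion is unique. Its digits in positions $4(l-1)+r$, for $r=0,\dots,3$, are the sums $\sum\pm a_l\lambda_l^r$ over the four corners. The four values of $\lambda_l$ are distinct. These digits thus form an invertible Vandermonde system, which determines $a_l$ at each corner.

Now choose all $(i_l,j_l)$ and all opposite corners $(i'_l,j'_l)$ uniformly and publicly. Let player $l$ of $\Gamma_0$ answer by this decoding procedure, or arbitrarily if it fails. The procedure uses only the $l$-th view. With probability at least $K^{-1}K^{-2k}$, all $k$ squares are good, and the players return the witnessing tuple of their common corner. Fixing the public choices gives $\operatorname{val}(\Gamma_0)\ge K^{-2k-1}$. By Lemma 3, $\operatorname{val}(\Gamma)\ge K^{-(2k+2)2^k}=\gamma^{-\kappa}$. $\square$

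## IV. Encoding a Sum System with Robots

### A. The Gadgets

Fix a sum system and an integer $\gamma$ that exceeds a sufficiently large constant depending on $k$. Define, in this order,
$$M=\gamma^{2k+2}Q^{k+1}B,\qquad Z=Q^kM^{k-1},\qquad C=2\gamma^2Z,\qquad w=CQB,$$
$$D=40kw,\qquad \Delta=w^2,\qquad H=\gamma Z\Delta,\qquad L=30H.$$
All of these are polynomial in $Q$, $B$, and $\gamma$. Note that $w$ is even and $kDB\le\Delta/10$.

A *place* $\sigma$ and a *stage* $\tau$ are tuples
$$\sigma=(s_1,\mu_2,s_2,\dots,\mu_k,s_k),\qquad \tau=(t_k,\rho_k,\dots,t_2,\rho_2,t_1),$$
with $s_l,t_l\in[Q]$ and with *fillers* $\mu_l,\rho_l\in[M]$. There are $Z$ places and $Z$ stages. Both are ordered lexicographically, and we identify a stage with its rank in $[Z]$.

**Machines.** Whenever $(s,t)\in\mathcal P$, the pair $J=(\sigma,\tau)$ has a *machine*. This is a path whose vertices have coordinates $-L,\dots,L$ from left to right. For each $x\in S_{s,t}$, a *chord* joins the vertices $Dx$ and $Dx+3$.

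The *task* of the machine is to exchange the robots that start at $-\tau\Delta+i$ and $-\tau\Delta+w+i$, for every $i\in[w]$. The robots that start in $-\tau\Delta+([0,w)\cup[2w,3w))$ are the machine's *red* robots. Their goals fill $-\tau\Delta+[w,3w)$.

**The rim.** The *sector* of a place $\sigma$ is one vertex followed by all the machines $(\sigma,\tau)$, joined in series. A *block* is the sequence of the $Z$ sectors in order. Write down $C$ copies of the block, and put a *junction* vertex between consecutive sectors and at both ends. Joining everything in series gives a path, the *rim*, together with its chords. Let $\Lambda$ be the number of rim vertices.

**The fan and the ladder.** We complete the graph in one of two ways.

- In the *fan*, each junction is joined by an edge, its *spoke*, to one new vertex, the *hub*. The rim and the hub form a Hamiltonian cycle whose remaining edges do not cross. So the fan is 2-connected and outerplanar, and only the hub has degree above three.
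- For the *ladder*, draw the rim along the horizontal axis of the lattice, with the vertices $Dx+1$ and $Dx+2$ of each chord raised to height one. From each junction, a vertical *spoke* of length $\Lambda$ descends to a horizontal path, the *rail*. This is a grid graph of maximum degree three. It is a subdivision of an outerplanar graph and has treewidth two.

**Robots.** Either every vertex is occupied, or the only empty vertex is the hub or, in the ladder, the left end of the rail. A robot that takes no part in a task has its start as its goal. All robots that are not red are blue.

### B. Offsets and Turns

Call a rim edge *plain* if no chord spans it. Its *flow* is the net number of robots that have crossed it from left to right so far. The *offset* of a machine, sector, or block is the flow on the edge that enters it from the left.

The rim is initially full, so counting robots gives the following identity for plain edges $e,e'$ with $e$ to the left of $e'$:
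$$\operatorname{flow}(e')-\operatorname{flow}(e)=(\text{net inflow from the spokes between them})+(\text{number of empty vertices between them}).\tag{2}$$
The last term is $0$ or $1$.

Two junctions define a cycle, formed by their spokes, the rim between them, and the hub or rail. A *turn* moves the robots one position around such a cycle, in either direction. The cycle may use chords as shortcuts, and the turn is *plain* if it uses none. In the instances with an empty vertex, a turn skips one vertex of the cycle, namely the hub or the rail end of the left spoke. It then permutes the robots on the other vertices cyclically.

A turn adds $1$ (*forward*) or $-1$ (*backward*) to all offsets between its two junctions. A *full* turn uses the first and last junctions.

**Lemma 5.** *The labeled instance can always be solved by turns. If the sum system is satisfiable, $O(H/\gamma)$ turns suffice.*

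*Proof.* Give each robot a *slot* at the start. In every turn, let the slots move as they would under the corresponding plain turn. Robots then change slots only at the chords that are used. At the end, we undo the corresponding plain turns in reverse order, which returns every slot to its start and doubles the number of turns. So it suffices to perform the exchanges among slots. All offsets below stay smaller than $H$ in absolute value, so the slots of a task stay in their machine.

**Performing a task.** Suppose that machine $(\sigma,\tau)$ has offset $\tau\Delta+Dx$ with $x\in S_{s,t}$. The two runs to be exchanged then occupy $Dx+[0,2w)$. Use full turns as follows.

First make $w-1$ plain backward turns. They bring the first two robots of the right run to $Dx+1$ and $Dx+2$. Then repeat the following $w/2$ times:

- make $w$ forward turns through the chord, which carry the left run past these two robots;
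- make $w+2$ plain backward turns, which bring the next two robots into position.

Finally, $2w-1$ plain forward turns restore all offsets. The task is done in at most $2\Delta$ turns. The directions do not depend on the machine, so any set of aligned machines can be served at once. Aligning and serving the machines one at a time proves solvability.

**Sharing the alignments.** Let $z$ satisfy the system. We process the stages in order. At stage $\tau$, we give the sector $\sigma$ of every block the offset $\tau\Delta+Dz(s,t)$, and we serve all machines of that stage together. Advancing the term $\tau\Delta$ and serving the machines take at most $3Z\Delta$ turns in total.

The term $z_l$ is constant on a run of sectors that share their prefix through $s_l$, during a run of stages that share their prefix through $t_l$. In one block, the number of such pairs of runs is
$$Q^lM^{l-1}\cdot Q^{k-l+1}M^{k-l}=QZ.$$
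Each pair needs at most $DB$ plain turns between the junctions that bound the run of sectors. These adjustments take at most $CkQZDB=40k^2Z\Delta$ turns. The total is $O(Z\Delta)=O(H/\gamma)$. $\square$

### C. Decoding a Plan

Now consider an arbitrary two-group plan. A *tick sequence* divides an initial part of the plan into $H$ consecutive, possibly empty, groups of steps called *ticks*. The *traffic* of a spoke in a tick is the absolute value of its net inflow to the rim during that tick. We require two properties.

- **(T1)** Throughout a tick, the flow on each plain edge stays within $10$ of its value at the start of the tick.
- **(T2)** In each tick, the total traffic of all spokes is at most $10$.

Write $f_J(\theta)$ for the offset of machine $J$ at the start of tick $\theta$. A machine is *frozen* if, after the last tick, some robot at a negative coordinate of the machine never moves again. Tick $\theta$ is *useful* for $J=(\sigma,\tau)$ if
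$$|f_J(\theta)-\tau\Delta-Dx|\le5w\quad\text{for some }x\in S_{s,t}.\tag{3}$$

**Lemma 6.** *Every frozen machine has at least $\Delta/2000$ useful ticks.*

*Proof.* After tick $H$, no robot can pass the stationary robot, so the offset $f_J$ stays within $1$ of its value at that moment. For this machine, we may therefore treat the rest of the plan as one extra tick obeying (T1). In particular, $|f_J|\le10H+1$ at all times.

Define the *index* of a robot in the machine as
$$-L+(\text{number of robots of the machine to its left})-f_J .$$
Its coordinate is its index plus $f_J$ plus $0$ or $1$. Robots entering or leaving the machine do not change the indices of the others.

Two robots can change order in a step only if one of them crosses a chord, and then both are on that chord's vertices $Dx,\dots,Dx+3$ before the step. The robots on these vertices have consecutive indices, which the step permutes. By (T1), the changes during tick $\theta$ are therefore confined to the disjoint ranges
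$$R_x=Dx-f_J(\theta)+[-11,13],\qquad x\in S_{s,t}.$$
An index in one of these ranges stays in it, and every other index stays fixed. The indices of the machine's red robots thus stay within $\pm12H$ and their coordinates within $\pm23H$. They never leave the machine.

Let $y_1<\dots<y_{2w}$ be the indices of these robots, and let $\varphi$ be the final offset. At the end, they fill $-\tau\Delta+[w,3w)$ and the rim is full. Over the whole plan, each of $y_1,\dots,y_w$ therefore changes by $w-\varphi$, and each of the others changes by $-\varphi$. One of these two amounts has absolute value at least $w/2$.

Replace each $y_j$ by its nearest point in $W=-\tau\Delta+[-w,4w]$. Every $y_j$ starts at distance at least $w$ from the ends of $W$, so the projected values move by at least $w^2/2=\Delta/2$ in total.

In one tick, at most one range $R_x$ meets $W$, and this happens only if (3) holds. A range has 25 elements, so the projected values then move by at most $25\cdot24=600$ in total. Otherwise they do not move. Discarding the extra tick leaves at least $\Delta/1200-1\ge\Delta/2000$ useful ticks. $\square$

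**Lemma 7.** *If some plan has a tick sequence after which at least half of the machines are frozen, then the sum system has value at least $\gamma^{-2k-1}$.*

*Proof.* **Choosing a block.** A spoke is *inner* to a run of sectors if its junction lies between two of them. In at least a third of the blocks, at least a quarter of the machines are frozen. By (T2), one of these blocks has total traffic at most
$$30H/C=15\Delta/\gamma=30\gamma ZQBw\tag{4}$$
on its inner spokes. We work in this block from now on, and we write $f(\theta)$ for its offset at the start of tick $\theta$.

Say that tick $\theta$ is *at stage* $\tau$ if $|f(\theta)-\tau\Delta|<\Delta/2$. Each tick is at one stage at most. A useful tick for $(\sigma,\tau)$ is at stage $\tau$, because (2)–(4) give
$$|f(\theta)-\tau\Delta|\le15\Delta/\gamma+1+DB+5w<\Delta/2 .$$

**Matching stages with ticks.** For $2\le l\le k$, an *$l$-period* is a run of stages that share their prefix through $\rho_l$. All $l$-periods have the same length $P_l$, which divides $Z$. Cut the ticks into $\gamma Z/P_l$ consecutive *$l$-epochs* of $P_l\Delta$ ticks each.

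An epoch *meets* a period if it contains a tick at a stage of that period. By (T1), the values $f(\theta)$ in an $l$-epoch lie in an interval of length $10P_l\Delta$. So an $l$-epoch meets at most 11 $l$-periods.

Pick a machine of the block uniformly. Since the system is balanced, its stage equals any given stage with probability at most $2/Z$. In expectation, there are at most $2\gamma\Delta$ ticks at its stage, and at most $22\gamma$ $l$-epochs meet its $l$-period. Call the machine *typical* if the first number is at most $\gamma^2\Delta$ and the second is at most $\gamma^2$ for every $l$. By Markov's inequality, the machine fails to be typical with probability at most $22k/\gamma\le1/8$. So at least an eighth of the machines are both frozen and typical.

Choose $r_1\in\{1,\dots,\gamma^2\Delta\}$ and $r_2,\dots,r_k\in\{1,\dots,\gamma^2\}$ uniformly and independently. Let $\theta(\tau)$ be the $r_1$-th tick at stage $\tau$. For an $l$-period $\nu$, let $I(\nu)$ be the $r_l$-th $l$-epoch that meets it. Either may be undefined.

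A machine $(\sigma,\tau)$ is *caught* if $\theta(\tau)$ is useful for it and lies in $I(\nu)$ for each of the $k-1$ periods $\nu$ containing $\tau$. By Lemma 6, a frozen typical machine is caught with probability at least $\gamma^{-2k}/2000$. Fix $r_1,\dots,r_k$ so that at least a $\gamma^{-2k}/16000$ fraction of the machines is caught.

**Discarding heavy traffic.** An *$l$-district* is a run of sectors that share their prefix through $\mu_l$. A pair consisting of an $l$-district and an $l$-period $\nu$ is *noisy* if $I(\nu)$ is defined and the inner spokes of the district have total traffic greater than $w$ during $I(\nu)$.

An $l$-epoch serves as $I(\nu)$ for at most 11 periods. By (4), the number of noisy pairs for each $l$ is at most
$$330\gamma ZQB=330\gamma^{-2k-1}M^k .$$
A pair fixes the $k$ fillers $\mu_2,\dots,\mu_l,\rho_l,\dots,\rho_k$, so it contains at most an $M^{-k}$ fraction of the machines. The fraction of machines that are caught and lie in no noisy pair is therefore at least
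$$\gamma^{-2k}/16000-330k\gamma^{-2k-1}\ge\gamma^{-2k-1}.$$
Fix all the fillers so that this bound holds among the remaining machines. These machines correspond one-to-one to the pairs in $\mathcal P$.

**Reading off a staircase sum.** Let $F_l(s,\theta)$ be the offset, at the start of tick $\theta$, of the sector with the fixed fillers and with coordinates $(s_1,\dots,s_l,0,\dots,0)$. Let $\tau$ be the stage given by $t$. For $l\ge2$, let $\theta_l$ be the first tick of $I(\nu)$, where $\nu$ is the $l$-period of $\tau$. Note that $\theta_l$ depends only on $t_l,\dots,t_k$. Define
$$z_1=\frac{F_1(s,\theta(\tau))-\tau\Delta}{D},\qquad
z_l=\frac{F_l(s,\theta_l)-F_{l-1}(s,\theta_l)}{D}\quad(2\le l\le k),$$
and set undefined terms to zero. Each $z_l$ depends only on the $l$-th view, so $z=\sum_lz_l$ is a staircase sum.

Take a caught machine $J=(\sigma,\tau)$ that lies in no noisy pair. The two sectors used in $z_l$ belong to the $l$-district of $\sigma$. By (2), the difference of their offsets changes by at most $w+1$ between $\theta_l$ and $\theta(\tau)$. Also by (2), $F_k(s,\theta(\tau))$ is within $1$ of $f_J(\theta(\tau))$. Telescoping and applying (3), we find $x\in S_{s,t}$ with
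$$|Dz(s,t)-Dx|\le(k-1)(w+1)+1+5w\le4kw=D/10 .$$
This holds on at least a $\gamma^{-2k-1}$ fraction of $\mathcal P$. $\square$

## V. Inapproximability of Time-Optimal MPP Formulations

In the fan, the hub limits the traffic in each step, so the steps themselves can serve as ticks.

**Theorem 8.** *For every fixed $\varepsilon>0$, the total arrival time and the makespan are NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$. This holds on 2-connected outerplanar graphs in which all vertices but one have degree at most three, for labeled robots and for two groups. It holds with no empty vertex, and it holds with exactly one empty vertex whether or not rotations are allowed.*

*Proof.* **Instance construction.** Assume $\varepsilon<1$ and fix a rational $\beta\in(1-\varepsilon,1)$. Take a constraint system from Theorem 1, whose size $n$ we may assume to be large, and form the game $\Gamma$ of Lemma 2. Set
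$$\gamma=2^{\lfloor(\log n)^\beta/(2\kappa)\rfloor}\le n .$$
Apply Lemma 4 and build the fan. This takes polynomial time, so $N\le n^{O(1)}$.

With no empty vertex, a turn is a single rotation. With an empty hub, it takes two steps and no rotation. First the robots on the rim part of the cycle advance, and the leading robot enters the hub. Then that robot moves to the vacated junction. By Lemma 5, the instance is solvable in every variant of the theorem.

**Completeness.** If the constraint system has value $1$, the sum system is satisfiable. Lemma 5 gives a labeled plan with makespan $O(H/\gamma)$, and hence with total arrival time $O(NH/\gamma)$.

**Soundness.** Otherwise $\operatorname{val}(\Gamma)\le k^k2^{-(\log n)^\beta}<\gamma^{-\kappa}$, so the sum system has value less than $\gamma^{-2k-1}$.

Take any two-group plan and use its first $H$ steps as ticks, adding idle steps if necessary. In one step, at most one robot crosses a given edge, at most one enters the hub, and at most one leaves it. So (T1) and (T2) hold. By Lemma 7, more than half of the machines are not frozen.

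In each such machine, the at least $L-1$ robots that are at negative coordinates after step $H$ all move again. In particular, the makespan exceeds $H$. If there are $m$ machines, the total arrival time is at least $m(L-1)H/2$. This is $\Omega(NH)$, because $N=m(2L+1)+2CZ+2$ with $m\ge C$ and $L\ge Z$.

For both objectives, the two cases are separated by a factor of $\Omega(\gamma)$. Since $\log N=O(\log n)$ and $\beta>1-\varepsilon$, this factor exceeds $2^{(\log N)^{1-\varepsilon}}$ for large $n$. $\square$

**Remark.** An optimal two-group plan may exploit the interchangeability of robots, so neither variant is automatically as hard as the other. Here one construction serves both, because the cheap plan respects the labels and the lower bound uses only the colors. $\triangle$

## VI. Inapproximability of Distance-Optimal MPP Formulations

A plan of small total distance may take many steps, and it may move many cycles at once. We therefore measure ticks by the distance traveled. The long spokes of the ladder take over the role of the hub.

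**Theorem 9.** *For every fixed $\varepsilon>0$, the total distance is NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$. This holds on grid graphs of maximum degree three and treewidth two, for labeled robots and for two groups, with no empty vertex or with exactly one. With one empty vertex, it also holds if rotations are forbidden or if only one robot may move at a time.*

*Proof.* **Instance construction.** Use the sum system and the value of $\gamma$ from the proof of Theorem 8, and build the ladder.

Every cycle of the ladder is either the four-cycle at a chord or contains exactly two spokes. Indeed, between its outermost spokes it must use both the rim and the rail, which leaves no room for a third spoke. So every cycle has length at most $4\Lambda$.

With no empty vertex, a turn is a rotation and costs at most $4\Lambda$. With one empty vertex, we use single moves. Bring the empty vertex along the rail to the left spoke of the cycle, take it once around the cycle, and bring it back. This performs the turn, restores all other robots, and costs $O(\Lambda)$. By Lemma 5, the instance is solvable in every variant.

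**Completeness.** If the constraint system has value $1$, Lemma 5 gives a labeled plan of total distance $O(\Lambda H/\gamma)$.

**Soundness.** Suppose that a two-group plan has total distance at most $\Lambda H$. Serialize it, without changing its cost, so that each step is one rotation or one move into the empty vertex. Group consecutive steps into ticks, closing a tick as soon as its cost reaches $\Lambda$. Each tick costs at most $5\Lambda$, and there are at most $H$ ticks. Add empty ticks to make exactly $H$.

Consider any initial part of a tick. The net number of robots moving toward the rim is the same on all edges of a spoke, unless the empty vertex is inside that spoke at the beginning or the end of this part. At most two spokes are exceptional, and on each of them these numbers differ by at most $1$. Every spoke has $\Lambda$ edges, so the absolute net inflows of all spokes sum to at most $5+2=7$. This gives (T2).

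The number of robots on the rim to the left of a plain edge changes by at most $1$. The flow on that edge therefore changes by at most $8$, which gives (T1).

The ticks cover the whole plan, so every machine is frozen. By Lemma 7, the sum system has value at least $\gamma^{-2k-1}$. When the constraint system has low value, this is impossible, and every plan must have total distance greater than $\Lambda H$. The gap is again $\Omega(\gamma)$. $\square$

**Remark.** With labeled robots, one empty vertex, and one move at a time, the total distance is the number of moves in the 15-puzzle generalized to graphs. Theorem 9 thus also strengthens the NP-hardness result of Goldreich [5]. $\triangle$

The reductions lose only a constant power of the gap, so the factor is limited only by Theorem 1.

**Theorem 10.** *If the sliding scale conjecture holds, there is a constant $c>0$ such that Theorems 8 and 9 hold with the factor $N^c$.*

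*Proof.* Start from constraint systems of value $1$ or at most $n^{-\alpha}$, and set $\gamma=\lfloor n^{\alpha/(2\kappa)}\rfloor$. Then $k^kn^{-\alpha}<\gamma^{-\kappa}$ for large $n$, so both proofs apply unchanged. They give $N\le n^{O(1)}$ and a gap of $\Omega(\gamma)=n^{\Omega(1)}$. $\square$

## VII. Conclusion

We have shown that the total arrival time, the makespan, and the total distance of MPP are NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$, already on graphs of treewidth two with at most one empty vertex. Planarity and bounded treewidth are therefore not enough to guarantee good approximations in dense instances, unless P = NP.

Two questions remain. The first is whether a polynomial factor can be proved on these graphs without the sliding scale conjecture. The second concerns the maximum distance for labeled robots. Our construction does not extend to that objective, because the sectors can be driven one after another through their own spokes, and a robot pays only for the sectors next to it.

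## References

[1] J. Yu and S. M. LaValle, "Optimal multi-robot path planning on graphs: Structure and computational complexity," arXiv:1507.03289, 2015.

[2] R. M. Wilson, "Graph puzzles, homotopy, and the alternating group," *J. Combin. Theory Ser. B*, vol. 16, 1974.

[3] D. Kornhauser, G. Miller, and P. Spirakis, "Coordinating pebble motion on graphs, the diameter of permutation groups, and applications," in *FOCS*, 1984.

[4] J. Yu and D. Rus, "Pebble motion on graphs with rotations: Efficient feasibility tests and planning algorithms," in *WAFR*, 2014.

[5] O. Goldreich, "Finding the shortest move-sequence in the graph-generalized 15-puzzle is NP-hard," manuscript, 1984; in *Studies in Complexity and Cryptography*, Springer, 2011.

[6] D. Ratner and M. Warmuth, "The $(n^2-1)$-puzzle and related relocation problems," *J. Symbolic Comput.*, vol. 10, 1990.

[7] P. Surynek, "An optimization variant of multi-robot path planning is intractable," in *AAAI*, 2010.

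[8] J. Yu, "Intractability of optimal multirobot path planning on planar graphs," *IEEE Robot. Autom. Lett.*, vol. 1, 2016.

[9] J. Banfi, N. Basilico, and F. Amigoni, "Intractability of time-optimal multirobot path planning on 2D grid graphs with holes," *IEEE Robot. Autom. Lett.*, vol. 2, 2017.

[10] T. Geft and D. Halperin, "Refined hardness of distance-optimal multi-agent path finding," in *AAMAS*, 2022.

[11] F. Fioravantes, D. Knop, J. M. Křišťan, N. Melissinos, and M. Opler, "Exact algorithms and lowerbounds for multiagent path finding: Power of treelike topology," in *AAAI*, 2024.

[12] T. Geft, "Hardness of multi-agent path finding on trees: A unified approach," in *ESA*, 2026; arXiv:2606.06686.

[13] H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar, and S. Koenig, "Multi-agent path finding with payload transfers and the package-exchange robot-routing problem," in *AAAI*, 2016.

[14] X. Tan and A. Grastien, "Inapproximability of optimal multi-agent pathfinding problems," in *AAAI*, 2025.

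[15] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, vol. 48, 2019.

[16] K.-T. Foerster et al., "Multi-agent pathfinding with $n$ agents on graphs with $n$ vertices: Combinatorial classification and tight algorithmic bounds," in *CIAC*, 2017.

[17] L. McManamon and J. Yu, "Makespan bounds for synchronous pebble motion on graphs," arXiv:2611.05839, 2026.

[18] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra, "PCP characterizations of NP: Toward a polynomially-small error-probability," *Comput. Complexity*, vol. 20, 2011.

[19] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *STOC*, 1993.

[20] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

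[21] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *STOC*, 2014.

[22] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.
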